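# The exact complexity of fitting mixtures of noisy rankings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much time it takes to fit a mixture of Mallows models to data generated by such a mixture. Suppose the data come from $k$ central rankings of $n$ items, with a known common dispersion and weights at least $\varepsilon$, and let $N=n/\varepsilon$. For every dispersion, we find a Mallows mixture within total variation distance $\varepsilon$ of the data distribution in time $N^{O(1+\log k/\log\log N)}$.

This exponent is optimal up to a constant factor, unless 3SAT on $s$ variables has randomized algorithms running in time $2^{O(s^a)}$ for every $a>0$. A polynomial-time algorithm would imply $\mathsf{NP}=\mathsf{RP}$, although polynomially many samples suffice. The same tight bound holds for the symmetric noise model of De, O'Donnell and Servedio.

## 1 Introduction

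Suppose that each member of a population ranks the same $n$ items. There are $k$ types of people, each type has a central ranking, and each person reports a random perturbation of the ranking of their type. Write $f$ for the distribution of the central ranking and $\mathcal K*f$ for the distribution of a report under noise $\mathcal K$.

De, O'Donnell and Servedio [DOS18] recover $f$ in time $n^{O(\log k)}$ for three conjugation-invariant kinds of noise. They leave open the standard Mallows model, for which the published algorithms are exponential in $k$ [LM18, MW22]. Their work also raises the question of whether quasi-polynomial time is really necessary.

For recovering $f$, the answer is yes for statistical reasons: under heavy noise, very different populations produce almost the same data [MW22]. In that situation, any population that explains the data is a reasonable answer. We therefore study the following task, a form of proper learning.

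> **Fitting.** Given samples from $\mathcal K*f$, output an explicit distribution $g$ over rankings with $d_{\rm TV}(\mathcal K*f,\mathcal K*g)\le\varepsilon$.

Hypothesis selection over a finite net solves this task with $\tilde O(kn/\varepsilon^2)$ samples at every noise level. Any remaining difficulty is computational, and this paper measures it.

### 1.1 The noise models

A ranking $\pi$ assigns to each item $a\in[n]$ a distinct position $\pi(a)\in[n]$. We write $a\prec b$ for $\pi(a)<\pi(b)$ when $\pi$ is understood. A *word* is a sequence of distinct items. A noise distribution $\mathcal K$ acts by permuting positions. We write $\log$ for $\log_2$.

**(A.) Mallows noise** [Mal57]. The Kendall distance $d_K(\sigma,\pi)$ counts the pairs of items that $\sigma$ and $\pi$ order differently. The Mallows model with center $\pi$ and dispersion $\phi\in[0,1]$ is
$$M_\pi(\sigma)=\phi^{d_K(\sigma,\pi)}/Z_n,\qquad Z_n=\prod_{j=1}^n[j]_\phi,\qquad [j]_\phi=1+\phi+\dots+\phi^{j-1}.$$
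We put $\mathcal M_\phi*f=\sum_\pi f(\pi)M_\pi$. Appendix A lists the three standard facts (M1)–(M3) that we use.

**(B.) Symmetric noise** [DOS18]. Under $\mathcal S_r$, a uniformly random set of $r$ items keep their positions, and the others are rearranged uniformly.

### 1.2 Our results

As in [DOS18], call $f$ *$\varepsilon$-heavy* if all its nonzero weights are at least $\varepsilon$. We may then assume $k\le1/\varepsilon$. Throughout,
$$N=n/\varepsilon,\qquad d=\left\lceil\frac{\log 2k}{\log\log N}\right\rceil .$$
By decreasing $\varepsilon$ we may assume $N\ge100$. Running times count arithmetic operations.

**Theorem 1.1 (Algorithm for Mallows noise).** *Let $f$ be $\varepsilon$-heavy and supported on at most $k$ rankings, and let $\phi\in[0,1]$. There is an algorithm which, given $\phi,k,\varepsilon$ and samples from $\mathcal M_\phi*f$, runs in time $N^{O(d)}$. With probability at least $0.9$ it outputs a distribution $g$ on $\mathrm{poly}(N)$ rankings with $d_{\rm TV}(\mathcal M_\phi*f,\mathcal M_\phi*g)\le\varepsilon$.*

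The exponent, including its $\log\log N$ denominator, is the right one. The lower bound holds even for equal weights and a much richer class of hypotheses.

**Theorem 1.2 (Lower bound).** *Let $\phi=1-1/n$ and $\varepsilon=n^{-10}$. Let $A$ be an algorithm that receives samples from $\mathcal M_\phi*f$, where $f$ is uniform on at most $k$ rankings. Suppose that with probability at least $2/3$ it outputs a Mallows mixture within total variation distance $\varepsilon$. The output may list any number of components, each with its own dispersion.*

*(a) If $A$ runs in time $\mathrm{poly}(n)$ for $k=n$, then $\mathsf{NP}=\mathsf{RP}$.*

*(b) Assume that for some $a\in(0,1)$, 3SAT on $s$ variables has no randomized $2^{O(s^a)}$-time algorithm. Then there is $c>0$ with the following property. For every polynomial-time computable $k=k(n)\le n$ with $\log k/\log\log n\to\infty$, algorithm $A$ cannot run in time $n^{c\log k/\log\log n}$.*

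*Both parts also hold for fitting under the symmetric noise $\mathcal S_{\lfloor\sqrt n\rfloor}$.*

The assumption in (b) follows from the randomized Exponential Time Hypothesis.

Our algorithmic method also applies in the framework of [DOS18]. Let $s_\ell(\mathcal K)$ be the least singular value of the transition matrix of $\mathcal K$ on $\ell$-tuples of distinct positions.

**Theorem 1.3 (Algorithm for other noise).** *Suppose that $\mathcal K$ can be sampled and its probabilities evaluated in polynomial time, and let $\ell=\min(4d,n)$. Then the guarantee of Theorem 1.1 can be achieved for $\mathcal K$ in time $N^{O(d)}s_\ell(\mathcal K)^{-O(1)}$.*

By [DOS18, §4], $s_\ell(\mathcal S_r)\ge n^{-\ell}$ for $\ell\le r$. So the upper and lower bounds match for symmetric noise as well.

### 1.3 Relation to prior work

**Learning mixtures of rankings.** Awasthi, Blum, Sheffet and Vijayaraghavan [ABSV14] learn mixtures of two Mallows models. Liu and Moitra [LM18] handle any constant $k$, with an exponent polynomial in $k$. They also allow unknown, unequal dispersions, which Theorem 1.1 does not.

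Mao and Wu [MW22] consider a known common dispersion and weights bounded below, as we do. For fixed $k$ they obtain sample complexity logarithmic in $n$. For fixed $n$ and $k$ they show that identifying the centers takes order $(1-\phi)^{-2\lfloor\log k\rfloor-2}$ samples.

The lower bounds in [DOS18, LM18, MW22] concern parameter recovery. They are either information-theoretic or restricted to algorithms that make local queries. Theorem 1.2 applies to all algorithms, for a task that is statistically easy.

**Hardness for other mixtures.** For Gaussian mixtures, Tosh and Dasgupta [TD18] prove that maximum likelihood is NP-hard on worst-case data. Bruna, Regev, Song and Tang [BRST21] prove hardness of density estimation from lattice assumptions. Our data come from the model being fitted, and we assume only worst-case hardness of NP.

**Borrowed ideas.**

- Growing a candidate list one coordinate at a time is standard in population recovery [WY12, DOS18].
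- Diakonikolas and Kane [DK20] use a low-rank moment matrix to confine the parameters to a small set, with an exponent involving $k^{1/d}$. Section 2 is a discrete counterpart that tolerates unknown weights on the features.
- The matrix $(\phi^{d_K(\sigma,\pi)})$ was inverted by Zagier [Zag92]. Our proof of Lemma 3.2 follows the inclusion–exclusion of Bożejko and Speicher [BS94].
- Section 4 is a version of the greedy method of Li and Barron [LB99].
- Witnesses whose local views can be simulated come from zero-knowledge proofs and private circuits [DFK+92, ISW03, IWY16]. Broadbent and Grilo [BG20] use them to prove hardness of the quantum marginal problem. Saving randomness in private circuits through limited independence appears in [IKL+13].

### 1.4 Our techniques

**The algorithm.** A matrix of second moments of a $k$-component mixture has rank at most $k$. A long list of candidate centers contains $2k$ candidates that form a triangular pattern with $2k$ conjunctions of only $d$ comparisons each. Comparing these two facts identifies a false candidate. This keeps the list size near $2^{dk^{1/d}}$, while the moments cost $N^{O(d)}$. Our choice of $d$ balances the two costs.

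For Mallows noise, the moments can be read from the first few items of a sample. However, the signal from a center decays exponentially with depth. To reach deeper positions we cut the sample into blocks and condition on the set of items in each block. Such an event is far too rare to observe twice.

We get around this by bootstrapping. Candidate prefixes of the centers give a very accurate model of the beginning of a sample. That model supplies the conditional moments, and these moments yield longer prefixes.

**The lower bound.** We encode an assignment by swapping adjacent pairs of items. Under heavy noise, a sample almost never depends on more than $D$ of the encoded bits. We transform a formula on $s$ variables into one that has a set of $s^{O(D)}$ solutions, any $D$ bits of which can be simulated without knowing a solution. This lets us generate $n^{\Omega(D)}$ samples from a mixture whose centers we do not know. Every accurate fit must contain a center that encodes a solution.

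### 1.5 Discussion and future work

Theorem 1.1 uses a known common dispersion and a lower bound on the weights, and it may output more than $k$ components. We do not know whether these restrictions can be removed at the same cost.

Theorem 1.2 concerns heavy noise and inverse-polynomial accuracy. It makes no claim about fixed $\phi$, constant $\varepsilon$, or hypotheses that are not mixtures.

## 2 Algorithmic list recovery from low-degree moments

Let $x^1,\dots,x^k\in\{0,1\}^m$ have nonnegative weights $p_1,\dots,p_k$ summing to one. A *literal* is a condition $x_j=b$, and a *conjunction* is a set of literals.

For each literal $\ell$ and each $i$, let $\psi_\ell(i)\in[0,1]$ be an unknown number that is zero whenever $x^i$ violates $\ell$. Put $\psi_S=\prod_{\ell\in S}\psi_\ell$. Given $\gamma,\eta\in(0,1]$, call $i$ *visible* if $p_i\ge\gamma$ and $\psi_\ell(i)\ge\eta$ for every literal that $x^i$ satisfies.

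**Theorem 2.1.** *Let $h=\lceil(2k)^{1/d}\rceil$, $\Lambda=(2^{h+1}k)^d$ and $\delta=(\gamma\eta^{2d}/7k)^2$. Suppose an oracle estimates $\sum_ip_i\psi_S(i)\psi_T(i)$ to within $\delta$ whenever $|S|,|T|\le d$. Then in time $\mathrm{poly}(m,\Lambda)$ one can list fewer than $\Lambda$ strings, including $x^i$ for every visible $i$. The bounds on time and list size hold even if the oracle errs.*

For our choice of $d$ we have $2^h\le2N$, and hence $\Lambda\le N^{3d}$.

### 2.1 A structural result

Call $(y_1,S_1),\dots,(y_t,S_t)$ a *triangular sequence of width $d$* if each conjunction $S_j$ has at most $d$ literals, and each string $y_j$ satisfies $S_j$ but violates all of $S_1,\dots,S_{j-1}$.

**Claim 2.2.** *Let $h,t\ge2$ and $d\ge0$ be integers. Every set $\mathcal L$ of at least $(2^ht)^d$ strings has a triangular sequence of width $d$ and length $\min(t,h^d)$. It can be found in polynomial time.*

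*Proof.* We induct on $d$. For $d=0$, take any string and the empty conjunction.

For $d\ge1$, repeat the following until one string remains. Choose a literal $\ell_i$ satisfied by at least one and at most half of the remaining strings, and remove the set $B_i$ of those that satisfy it.

Strings in $B_i$ violate $\ell_1,\dots,\ell_{i-1}$. Take a triangular sequence of width $d-1$ in each $B_i$, add $\ell_i$ to its conjunctions, and concatenate in order of $i$. The result is triangular of width $d$. Each $B_i$ contributes at least one term, so we are done if there are at least $t$ sets.

Otherwise, put $b=(2^ht)^{d-1}$ and call $B_i$ *large* if $|B_i|\ge b$. The other sets contain at most $(t-1)b$ strings in total. If fewer than $h$ sets were large, the number of strings left at the end would be at least
$$|\mathcal L|/2^{h-1}-(t-1)b\ge(t+1)b>1,$$
a contradiction. So at least $h$ sets are large, and each contributes $\min(t,h^{d-1})$ terms. ∎

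### 2.2 Proof of Theorem 2.1

We maintain a list of fewer than $\Lambda$ prefixes that includes the prefixes of all visible strings. To process the next coordinate, extend every prefix in both ways. Then repeat the following deletion step while the list has at least $\Lambda$ members.

Use Claim 2.2 to find a triangular sequence of width $d$ and length $2k$. The matrix
$$G_{jl}=\sum_ip_i\psi_{S_j}(i)\psi_{S_l}(i)$$
is positive semidefinite, has rank at most $k$, and has norm at most $2k$. Obtain a symmetric estimate from the oracle and add $3k\delta I$. The result $\tilde G$ satisfies
$$G+k\delta I\preceq\tilde G\preceq G+5k\delta I.$$
If $\tilde G$ is not positive definite, the oracle has erred and we return the empty list. Otherwise compute the Cholesky pivots
$$q_j=\min\{c^\top\tilde Gc:\ c_j=1,\ c_l=0\text{ for }l>j\},$$
and delete the string $y_j$ with the smallest pivot.

The pivots multiply to $\det\tilde G\le(7k)^k(5k\delta)^k$. So the smallest is at most $6k\sqrt\delta<\gamma\eta^{2d}$.

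Now suppose that $y_j$ is a prefix of $x^i$ with $i$ visible. Then $\psi_{S_l}(i)=0$ for $l<j$, so every admissible $c$ satisfies
$$c^\top\tilde Gc\ge p_i\Big(\sum_lc_l\psi_{S_l}(i)\Big)^2=p_i\psi_{S_j}(i)^2\ge\gamma\eta^{2d}.$$
Hence no such prefix is ever deleted. ∎

## 3 Computing moments from the top of a Mallows ranking

Let $0<\phi<1$ and $L=1/(1-\phi)$. For a center $\pi$, put
$$u_a=\phi^{\pi(a)-1},\qquad\psi_{a\prec b}=u_au_b\,\mathbf 1[a\prec b].$$
The main result of this section is that products of these features are linear in the distribution of the first few items.

**Theorem 3.1.** *Consider rankings of at most $n$ items. For any comparisons $\ell_1,\dots,\ell_r$, possibly repeated, there are coefficients $c_w$, indexed by words of length at most $2r$, such that for every $\pi$,*
$$\prod_{j=1}^r\psi_{\ell_j}=\sum_wc_w\Pr_{\sigma\sim M_\pi}[\sigma\text{ begins with }w],\qquad\sum_w|c_w|\le(16n^3L)^{2r}.$$
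*The coefficients can be computed in time $n^{O(r)}$.*

For a word $w$ of length $t$, let $\mathrm{inv}(w)$ count the pairs that $w$ and $\pi$ order differently. Let $I_w=\mathbf 1[w_1\prec\dots\prec w_t]$. The *cost* of a linear combination is the sum of the absolute values of its coefficients. All coefficients below are independent of $\pi$.

**Lemma 3.2.** *$I_w$ is a combination of cost at most $(16L)^t$ of the functions $\phi^{\mathrm{inv}(w')}$, where $w'$ ranges over rearrangements of $w$.*

*Proof.* We construct representations of cost $\kappa_t$ recursively, starting from $\kappa_1=1$. Let $t\ge2$. For $J\subseteq[t-1]$, define
$$g_J=\phi^{\mathrm{inv}(w)}\prod_{s\in J}\mathbf 1[w_s\prec w_{s+1}].$$
Cut $w$ after each index outside $J$, obtaining segments of lengths $t_1,\dots,t_v$. Then $g_J$ is the product of the indicators $I$ of the segments, times $\phi$ raised to the number of inversions between segments. Rearranging within segments leaves that number unchanged. So for $J\ne[t-1]$, the function $g_J$ has a representation of cost at most $\prod_i\kappa_{t_i}$.

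Let $\bar w$ be the reversal of $w$. We have $g_{[t-1]}=I_w$ and $\sum_J(-1)^{|J|}g_J=\phi^{\binom t2}I_{\bar w}$. With $\theta=(-1)^{t-1}\phi^{\binom t2}$, this gives
$$I_w-\theta I_{\bar w}=F_w,\qquad\text{where }F_w=(-1)^t\sum_{J\ne[t-1]}(-1)^{|J|}g_J.$$
Combining this with the same identity for $\bar w$ yields $I_w=(F_w+\theta F_{\bar w})/(1-\theta^2)$. Since $|\theta|\le\phi$,
$$\kappa_t\le L\sum_{\substack{t_1+\dots+t_v=t\\ v\ge2}}\prod_i\kappa_{t_i}.$$
Unrolling the recursion gives a sum over plane trees with $t$ leaves and no unary nodes. Such a tree has fewer than $2t$ edges, so there are at most $16^t$ of them. Each contributes at most $L^t$. ∎

*Proof of Theorem 3.1.* We may assume there are exactly $n$ items. Put $u_w=\prod_{a\in w}u_a$ and $C_w=u_wI_w$, with $C_\emptyset=1$. By (M2) and (M3),
$$\Pr[\sigma\text{ begins with }w]=\frac{u_w\,\phi^{\mathrm{inv}(w)-\binom t2}}{[n]_\phi\cdots[n-t+1]_\phi}.$$
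So by Lemma 3.2, $C_w$ is a combination of these probabilities of cost at most $(16nL)^t$.

Next we show that $u_aC_w$ is a combination of cost at most $n^2$ of functions $C_{w'}$, where each $w'$ has length at most $t+1$ and contains $a$ and all items of $w$.

If $a\notin w$, then $u_aC_w$ is the sum of $C_{w'}$ over all insertions of $a$ into $w$. If $a=w_s$, then whenever $I_w=1$,
$$u_a=\phi^{s-1}-(1-\phi)\sum_{b\notin w,\ b\prec a}\phi^{e(b)}u_b,$$
where $e(b)$ counts the items of $w$ strictly between $b$ and $a$. Indeed, the $i$-th such $b$ contributes $\phi^{s+i-2}$ to the sum, and the right side telescopes. Multiply by $C_w$ and split according to where $b$ is inserted into $w$. This determines $e(b)$, and gives a combination of cost at most $1+t(n-t)\le n^2$.

Starting from $C_\emptyset$, multiply by the $2r$ factors $u_a$ in turn. The cost is at most $n^{4r}$, and every resulting word contains all the compared items. Multiplying by the comparison indicators therefore just deletes some terms. ∎

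## 4 Fitting weights to a list

**Lemma 4.1.** *Let $Q_1,\dots,Q_J$ be distributions on a finite set $\Omega$, $|\Omega|\ge2$, whose probabilities can be evaluated. Suppose that $\|P-P'\|_1\le\kappa\le1/2$, where $P'=\sum_{i\in H}p_iQ_i$, each $p_i\ge\gamma$, and $\sum_ip_i\le1$. Given samples from $P$, in time $\mathrm{poly}(J,1/\gamma,1/\kappa,\log|\Omega|)$ one can find a mixture $\hat P$ of $\mathrm{poly}(1/\gamma,1/\kappa,\log|\Omega|)$ of the $Q_i$ with*
$$\mathbf E\,d_{\rm TV}(P,\hat P)\le6\sqrt\kappa.$$

*Proof.* Let $\lambda=\kappa\gamma$ and $T=2\lceil\ln|\Omega|/(\kappa\lambda)\rceil$. Start with the uniform distribution $P_0$. For $t<T$, set $P_{t+1}=(1-\lambda)P_t+\lambda Q_i$, where $i$ maximizes an empirical estimate of the gain
$$\mathrm{KL}(P\|P_t)-\mathrm{KL}(P\|P_{t+1})=\mathbf E_P\ln(1-\lambda+\lambda r_i),\qquad r_i=Q_i/P_t.$$
The logarithm has absolute value at most $\ln|\Omega|+T$. So polynomially many fresh samples make the expected loss from estimation at most $\kappa\lambda$.

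Put $r=P'/P_t$ and $\tau_t=d_{\rm TV}(P,P_t)$. The function $p\mapsto p\ln(1+y/p)$ is increasing, and $y\mapsto\ln(1+y)$ is subadditive. Hence
$$\sum_{i\in H}p_i\ln(1+\lambda r_i)\ge\gamma\ln(1+\lambda r/\gamma)\ge\lambda(\min(r,2)-2\kappa).$$
Also $r\min(r,2)\ge2r-1+(1-r)_+^2$. Since $\mathbf E_{P_t}r\ge1-\kappa$ and $\mathbf E_{P_t}(1-r)_+\ge\tau_t-\kappa$,
$$\mathbf E_P\min(r,2)\ge\mathbf E_{P_t}[r\min(r,2)]-2\kappa\ge1+\tau_t^2-6\kappa.$$
Finally, $\ln(1-\lambda+\lambda r_i)\ge\ln(1+\lambda r_i)-\lambda(1+\kappa)$. Together these show that some $i$ has gain at least $\lambda(\tau_t^2-9\kappa)$.

The total gain is at most $\ln|\Omega|$, so $\sum_{t<T}\mathbf E\tau_t^2\le10.5\,\kappa T$. For a uniformly random $t\in[T/2,T)$ we get $\mathbf E\tau_t\le\sqrt{21\kappa}$. In this $P_t$, the uniform component has weight at most $(1-\lambda)^{T/2}\le\kappa$. Delete that component and renormalize. ∎

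## 5 Our positive results: putting the pieces together

Let $P=\mathcal M_\phi*f$. To prove Theorem 1.1, it suffices to find, with probability $0.99$, a list of $N^{O(d)}$ rankings that contains every center. We then apply Lemma 4.1 with $\gamma=\varepsilon$ and $\kappa=(\varepsilon/120)^2$, followed by Markov's inequality.

Two ranges of $\phi$ are immediate.

- If $\phi\le1/(8n)$, then by (M1) a sample equals its center with probability at least $7/8$. So $N^2$ samples form a suitable list.
- If $1-\phi\le\varepsilon/n^2$, then $M_\pi\ge(1-\varepsilon)M_{\pi'}$ for all $\pi,\pi'$. So any single center is a fit.

Assume from now on that neither holds, so $L\le N^2$. Let $\Delta$ be the least integer with $\phi^\Delta\le N^{-2}$. Then $\phi^\Delta\ge N^{-4}$.

### 5.1 Extending the prefixes

**Lemma 5.1.** *Suppose we are given at most $N^2\Lambda^2$ words of length $j<n$, including the length-$j$ prefix of every center. Let $j'=\min(j+\Delta,n)$. In time $N^{O(d)}$ we can find at most $N^2\Lambda^2$ words that include the length-$j'$ prefix of every center, except with probability $1/(100n)$.*

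*Proof.* Let $t=\max(j-\Delta,0)$, and let $Y(\sigma)$ be the word formed by the first $\min(t+4d,n)$ items of $\sigma$. Let $R=Cd$ for a large absolute integer constant $C$.

**Step 1: an accurate model of $Y$.** The *tail* of a ranking $\nu$ consists of its last $n-j$ items. Let $Q_\nu$ be $M_\nu$ conditioned on the tail items appearing in the same relative order as in $\nu$.

Identify an ordered partition $B=(B_1,\dots,B_v)$ of the items with the event that $\sigma$ lists $B_1$ first, then $B_2$, and so on. If $B$ forces two tail items out of order, then $Q_\nu(B)=0$. Otherwise,
$$Q_\nu(B)=\phi^{\mathrm{inv}_\nu(B)}\,\frac{Z_{n-j}}{Z_n}\prod_{i=1}^v\frac{Z_{|B_i|}}{Z_{|B_i\cap\mathrm{tail}|}},\tag{1}$$
where $\mathrm{inv}_\nu(B)$ counts inversions between different parts. This holds because permuting tail items among their positions changes only the inversions among tail items. Each value of $Y$ is an event of this form, so its probability can be evaluated.

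Form a family $\mathcal F$ of $N^{O(d)}$ rankings as follows. Take any given word, append any word of $\min(R+4d,n-j)$ further items, and append the remaining items in increasing order.

We claim that the law of $Y$ under $P$ is within total variation distance $N^{-R}$ of its law under some mixture of $\{Q_\nu:\nu\in\mathcal F\}$. Draw $\sigma\sim M_\pi$ for a center $\pi$. Let $\nu'$ be the length-$j$ prefix of $\pi$, followed by the tail items in their order in $\sigma$. Given $\nu'$, the law of $\sigma$ is $Q_{\nu'}$.

Let $\nu\in\mathcal F$ agree with $\nu'$ in the first $\min(j+R+4d,n)$ positions. Relabelling the tail turns $\sigma$ into a sample from $Q_\nu$. This changes $Y$ only if more than $R$ tail items lie in the first $t$ positions of $\sigma$. Each such item $a$ has $V'_a>\Delta$, in the notation of (M1). By independence, the probability is at most $(n\phi^\Delta)^R\le N^{-R}$. This proves the claim.

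Discard the weights below $\gamma=N^{-R}/|\mathcal F|$ in this mixture, and apply Lemma 4.1 to the laws of $Y$ with $\kappa=3N^{-R}$. We obtain a mixture $\hat P$ of the $Q_\nu$. By Markov's inequality, except with probability $1/(200n)$,
$$d_{\rm TV}(P_Y,\hat P_Y)\le N^{-R/4}.\tag{2}$$
Assume (2) from now on.

**Step 2: conditional moments.** Draw a fresh sample $\tau\sim P$. Let $W$ be the set of items in its first $\min(j+2\Delta,n)$ positions.

Define two systems of blocks of consecutive positions. The first cuts after each odd multiple of $2\Delta$ that is at most $t$. The second cuts after each positive even multiple of $2\Delta$ that is at most $t$. In both, the last block extends to position $n$. Any two positions at distance less than $2\Delta$ share a block in at least one system.

Treat each system separately. Let $\omega$ be the ordered partition of the items given by the blocks of $\tau$. Set up Theorem 2.1 as follows.

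- The coordinates are the pairs of items of $W$ that lie in the same part of $\omega$.
- The string $x^i$ records how the center $\pi_i$ orders these pairs.
- The weight $p_i$ is the posterior probability $f(\pi_i)M_{\pi_i}(\omega)/P(\omega)$.
- The feature $\psi_{a\prec b}(i)$ is that of Section 3, for the restriction of $\pi_i$ to the part containing $a$ and $b$.

Let $|S|,|T|\le d$. Apply Theorem 3.1 within each block, and use the independence in (M2). This gives
$$\sum_ip_i\psi_S(i)\psi_T(i)=\sum_Bc_B\,P(B\mid\omega),\qquad\sum_B|c_B|\le(16n^3L)^{4d}\le N^{24d}.\tag{3}$$
Each $B$ refines $\omega$ by specifying at most $4d$ initial items of each block. All cuts are at most $t$, so both $\omega$ and $B$ are events determined by $Y$.

Answer oracle queries by substituting $\hat P$ for $P$ in (3). By (1), this takes time $N^{O(d)}$. If $\hat P(\omega)=0$, discard $\tau$. Run Theorem 2.1 with $\gamma=\varepsilon/10$ and $\eta=N^{-72}$. The required accuracy is $\delta\ge N^{-O(d)}$, with a constant independent of $C$.

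**Step 3: a fixed center is listed.** Fix a center $\pi$ and condition on $\tau$ having been drawn from $M_\pi$. We need three kinds of events.

First, by (M1), with probability at least $1-2n\phi^\Delta\ge0.98$,
$$|\tau(a)-\pi(a)|<\Delta\quad\text{for all }a.\tag{4}$$
Suppose $a\in W$ lies in a block that starts just after position $c$. Then $\tau(a)-c\le7\Delta$: the earlier blocks have length at most $4\Delta$, and the last block has $c>t-4\Delta$ while $\tau(a)\le t+3\Delta$. By (4), every $b$ that precedes $a$ in $\pi$ has $\tau(b)<\tau(a)+2\Delta$. So fewer than $9\Delta$ items of this block precede $a$ in $\pi$. Every literal satisfied by $\pi$ therefore has feature at least $\phi^{18\Delta}\ge\eta$.

Second, in each system, $M_\pi(\omega)\ge P(\omega)/10$ with probability at least $0.9$. The posterior weight of $\pi$ is then at least $\varepsilon/10$. Together with (4), this makes $\pi$ visible.

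Third, let $e(\omega)$ be the total variation distance between the laws of $Y$ given $\omega$ under $P$ and under $\hat P$. Set $e(\omega)=1$ if $\hat P(\omega)=0$. The triangle inequality and (2) give $\mathbf E_P\,e(\omega)\le2N^{-R/4}$. Since $M_\pi\le P/\varepsilon$, in each system we have $e(\omega)\le20N^{1-R/4}$ with probability at least $0.9$. For $C$ large enough, (3) then shows that every oracle answer is within $\delta$.

By a union bound, with probability at least $1/2$, (4) holds and both lists contain the string of $\pi$.

**Step 4: assembling prefixes.** For each pair of strings, one from each list, orient the pairs of $W$ as follows. A pair at distance at least $2\Delta$ in $\tau$ keeps its order in $\tau$. Every other pair is oriented by the first string that covers it. If the result is a linear order, output its first $j'$ items.

Under (4), the correct two strings give the restriction of $\pi$ to $W$. Moreover, $W$ contains the first $j'$ items of $\pi$. So the length-$j'$ prefix of $\pi$ is output.

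Repeat Steps 2–4 for $N^2$ independent samples $\tau$. This produces at most $N^2\Lambda^2$ words. Some center is missed with probability at most $k(1-\varepsilon/2)^{N^2}\le1/(200n)$. ∎

### 5.2 Proofs of Theorems 1.1 and 1.3

**Mallows noise.** Start with the empty word and apply Lemma 5.1 at most $n$ times. The bound on the list size is the same at every stage. With probability $0.99$, the last list contains every center. This proves Theorem 1.1. ∎

**Other noise.** By [DOS18, §3], the probability under $f$ that $\ell$ given items occupy $\ell$ given positions can be estimated to within $\xi$, with failure probability $\beta$, in time $\mathrm{poly}(n^\ell,1/\xi,1/s_\ell(\mathcal K),\log(1/\beta))$.

Apply Theorem 2.1 to the strings of all pairwise comparisons, with $\psi$ the indicator of a literal, $\eta=1$ and $\gamma=\varepsilon$. Each query is a sum of at most $n^\ell$ such probabilities. Keep the strings that encode rankings and apply Lemma 4.1 as above. This proves Theorem 1.3. ∎

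## 6 Lower bound for fitting

### 6.1 A key technical result

**Lemma 6.1.** *Given a 3CNF formula $\Phi$ on $s\ge2$ variables and an integer $1\le D\le s$, one can construct in polynomial time a 3CNF formula $\Psi$ of size $s^{O(1)}$ with the following properties.*

1. *Any solution of $\Psi$ yields a solution of $\Phi$ in polynomial time.*
2. *If $\Phi$ is satisfiable, then $\Psi$ has a nonempty set $X$ of at most $s^{O(D)}$ solutions whose local views can be simulated. Namely, given only $\Phi$, $D$ and a set $S$ of at most $D$ variables, one can sample in polynomial time the restriction to $S$ of a uniform element of $X$.*

*Proof.* **Construction.** Work over $\mathbb F_2$ and put $t=3D+1$. Represent each variable of $\Phi$ as a sum of *shares*, $z_i=\sum_{\alpha=1}^tz_{i,\alpha}$.

Allowing repeated literals, each clause has the form $\prod_{l=1}^3(z_{i_l}+b_l)=0$. Expanding the product, it reads
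$$\sum_{e\in[t]^3}c_e=0,\qquad c_e=\prod_{l=1}^3\big(z_{i_l,e_l}+b_l\mathbf 1[e_l=1]\big).$$
Each $c_e$ depends on at most three shares. For each clause, introduce a table of bits with rows indexed by $[t]^3$ and with $D+1$ columns. Call the table *valid* if row $e$ sums to $c_e$ for every $e$, and every column sums to zero. A valid table exists exactly when the clause is satisfied.

The formula $\Psi$ asserts that all tables are valid. It has three kinds of variables:

- the shares;
- *row variables*: for each row $e$, its entries, its partial sums, and the partial products defining $c_e$;
- *column variables*: the partial sums of each column.

Each constraint involves at most three variables, so $\Psi$ can be written in 3CNF. Property 1 is immediate.

**Simulation.** Fix a solution $z$ of $\Phi$. Let $\mu$ be the distribution obtained by choosing a uniform sharing of $z$ and then independent uniform valid tables.

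Fix $S$ with $|S|\le D$. In each table, choose a *spare* column that has no column variable in $S$. A uniform valid table can be generated by filling the other columns with independent uniform vectors of sum zero, and then filling the spare column to make the row sums correct.

In this description, the variables in $S$ are functions of the non-spare columns and of a fixed set of at most $3D$ shares. Any $3D$ shares are independent and uniform under $\mu$, because $t>3D$. So running the same procedure with all shares independent and uniform gives exactly the marginal of $\mu$ on $S$. This procedure does not use $z$.

**Reducing the support.** We use the following fact. For any $m$ linear forms on a finite $\mathbb F_2$-vector space, there is a subspace of size at most $2(m+1)^r$ on which every $r$ of the forms have the same joint distribution as on the whole space.

To see this, take the span of $\lceil r\log(m+1)\rceil$ random vectors. There are fewer than $(m+1)^r$ nonzero sums of at most $r$ forms. By a union bound, with positive probability none of them vanishes on the span. The joint distributions then have the same Fourier coefficients.

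For fixed shares, the valid tables form a coset of the space of tables with all row and column sums zero. Replace this space, taken jointly over all clauses, by a subspace given by the fact. Use $r=D$, with the entries and partial sums as the forms, and fix one coset representative for each sharing. The law on $S$ given the shares is unchanged.

That conditional law depends on at most $3D$ shares. So we may also replace the space of sharings of zero by a subspace, using $r=3D$ and the coordinate forms, without changing the marginal on any $S$. The resulting distribution is uniform on a set $X$ of $s^{O(D)}$ solutions. ∎

### 6.2 Proof of Theorem 1.2

Both parts follow from one reduction.

**Theorem 6.2.** *There is an absolute integer constant $C$ such that the following holds for all large $s$. Let $1\le D\le s$, $n\ge s^C$ and $k\ge s^{CD}$. Suppose that the algorithm $A$ of Theorem 1.2 runs in time $T\le n^{D/3}$, for either noise model. Then a solution of any satisfiable 3CNF formula on $s$ variables can be found in time $T\cdot\mathrm{poly}(n)$ with probability at least $0.6$.*

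*Proof.* Apply Lemma 6.1. Choose $C$ so that $|X|\le s^{CD}$ and $\Psi$ has $m\le n^{0.1}$ variables and at most $n^{0.1}$ clauses. Write assignments as vectors in $\{\pm1\}^m$.

For $j\le m$, let $y_j(\sigma)=1$ if item $2j-1$ precedes item $2j$ in $\sigma$, and let $y_j(\sigma)=-1$ otherwise. Let $\pi_x$ be the identity ranking with pair $j$ swapped whenever $x_j=-1$, so $y(\pi_x)=x$. Let $f$ be uniform on $\{\pi_x:x\in X\}$, and let $P$ be the corresponding noisy mixture.

We run $A$ on simulated samples from $P$. Then we test whether $y(\pi')$ satisfies $\Psi$, for each center $\pi'$ in its output.

**Simulating Mallows samples.** The *pattern* of $\sigma$ is the sequence obtained by giving the two items of each pair the same name. The ranking $\sigma$ is determined by its pattern and $y(\sigma)$. Moreover, $d_K(\sigma,\pi_x)$ is a function of the pattern plus $\#\{j:y_j(\sigma)\ne x_j\}$.

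So under $M_{\pi_x}$ the law of the pattern does not depend on $x$. The bits $y_j$ are independent of the pattern and of each other, with means $\rho x_j$, where
$$\rho=\frac{1-\phi}{1+\phi}=\frac1{2n-1}.$$
To sample from $P$, draw a pattern using any fixed $x$. Put each $j$ into a set $S$ independently with probability $\rho$. Take $y_S$ from a uniform element of $X$, and take the other bits uniformly at random.

Lemma 6.1 lets us do this whenever $|S|\le D$. The remaining case has probability at most $(m\rho)^{D+1}\le n^{-(D+1)/3}$.

**Simulating symmetric noise.** Choose the items that keep their positions, and let $S$ index the pairs that contain one of them. The sample depends on $x$ only through $x_S$. Also,
$$\Pr[|S|>D]\le(2m/\sqrt n)^{D+1}\le n^{-(D+1)/3}.$$

In both models, $T$ simulated samples are within total variation distance $n^{-1/3}$ of real ones. It remains to show that every output $Q$ with $d_{\rm TV}(P,Q)\le\varepsilon$ has a center that encodes a solution.

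**Decoding under symmetric noise.** Whether $y(\pi')$ violates a given clause depends on the positions of at most six items. View the indicator of violation as a vector indexed by 6-tuples of positions. Its Euclidean norm is at most $n^3$.

Apply the inverse transition matrix, which has norm at most $n^6$ by [DOS18, §4]. This gives a statistic of the sample, bounded by $n^9$, whose mean under center $\pi'$ is exactly that indicator.

The sum of these statistics over all clauses has mean zero under $P$. Its mean under $Q$ is therefore at most $2\varepsilon n^{9.1}<1$. So some center of $Q$ violates no clause.

**Decoding under Mallows noise: the dispersions.** Call a component of $Q$ *stray* if its dispersion $\phi'$ satisfies $|\phi'-\phi|>n^{-4/3}$. We show that stray components have little weight.

Consider the affinity $\sum_\sigma\sqrt{M(\sigma)M'(\sigma)}$ between a component $M$ of $P$ and a stray component $M'$. By the rearrangement inequality, it is largest when the centers coincide. By (M1), it is then a product of affinities of truncated geometric distributions.

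On $\{0,\dots,2q-1\}$, the lower half has probability $1/(1+\phi^q)$. For $n/4\le q\le n/2$, replacing $\phi$ by $\phi\pm n^{-4/3}$ changes this by $\Omega(n^{-1/3})$. By monotonicity, the same holds for every stray $\phi'$. An affinity is at most $\sqrt{1-d_{\rm TV}^2}$, and there are $\Omega(n)$ such factors. Hence
$$\sum_\sigma\min(M(\sigma),M'(\sigma))\le\sum_\sigma\sqrt{M(\sigma)M'(\sigma)}\le e^{-\Omega(n^{1/3})}.$$
There are at most $|X|\,T\le n^{2D}\le e^{n^{0.2}}$ such pairs of components. So the stray part $Q'$ of $Q$ has mass
$$\sum_\sigma(Q'(\sigma)-P(\sigma))_++\sum_\sigma\min(Q'(\sigma),P(\sigma))\le\varepsilon+e^{-\Omega(n^{1/3})}\le2\varepsilon.$$

**Decoding under Mallows noise: the centers.** Consider a clause on distinct variables $j_1,\dots,j_v$, $v\le3$, whose violating assignment is $b$. Let $E$ be the event that pair $j_l$ occupies positions $2l-1$ and $2l$, for every $l\le v$. Define
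$$H(\sigma)=n^{2v}\,\mathbf 1_E(\sigma)\prod_{l=1}^v\frac{1+b_ly_{j_l}(\sigma)/\rho}{2}.$$
Then $|H|\le n^9$.

Take a Mallows model with center $\pi'$ and a non-stray dispersion $\phi'$, and put $\rho'=(1-\phi')/(1+\phi')$. By (M2),
$$\mathbf E\,H=n^{2v}\Pr[E]\prod_{l=1}^v\frac{1+b_ly_{j_l}(\pi')\,\rho'/\rho}{2}.$$
Since $\phi'^{\,n}=\Omega(1)$, facts (M2) and (M3) give $n^{2v}\Pr[E]=\Theta(1)$. Also $\rho'/\rho=1+O(n^{-1/3})$. So the mean is $\Omega(1)$ if $y(\pi')$ violates the clause, and is $O(n^{-1/3})$ in absolute value otherwise. For every component of $P$ it is exactly zero.

Let $H^*$ be the sum of these statistics over all clauses. Since $\mathbf E_PH^*=0$, we have $|\mathbf E_QH^*|\le2\varepsilon n^{9.1}=o(1)$. Stray components contribute $o(1)$ to $\mathbf E_QH^*$.

Suppose every non-stray center violated some clause. Then each non-stray component would give $H^*$ a mean of at least $\Omega(1)-O(n^{0.1-1/3})$, and so $\mathbf E_QH^*=\Omega(1)$. This contradiction shows that some center encodes a solution of $\Psi$, which yields a solution of $\Phi$. ∎

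*Proof of Theorem 1.2.* For (a), suppose $A$ runs in time $n^b$ for an integer $b$. Take $D=3b$ and $n=k=s^{CD}$. Theorem 6.2 finds satisfying assignments in randomized polynomial time, so $\mathsf{NP}=\mathsf{RP}$.

For (b), given $s$, take
$$n=2^{\lceil s^{a/2}\rceil},\qquad k=k(n),\qquad D=\left\lfloor\frac{\log k}{C\log s}\right\rfloor.$$
For large $s$ we have $n\ge s^C$, $k\ge s^{CD}$ and
$$1\le\frac{a\log k}{4C\log\log n}\le D\le\log n\le s.$$
With $c=a/(12C)$, a running time of $n^{c\log k/\log\log n}$ is at most $n^{D/3}$. Theorem 6.2 would then solve 3SAT in randomized time $n^{O(\log n)}=2^{O(s^a)}$, contrary to the assumption. ∎

## A Basics of the Mallows model

Let $\sigma\sim M_\pi$.

**(M1)** Let $V_a$ count the items that follow $a$ in $\pi$ and precede it in $\sigma$. The map $\sigma\mapsto(V_a)_a$ is a bijection onto $\prod_a\{0,\dots,n-\pi(a)\}$, and $\sum_aV_a=d_K(\sigma,\pi)$. So the $V_a$ are independent truncated geometric variables, with $\Pr[V_a\ge v]\le\phi^v$.

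Symmetrically, let $V'_a$ count the items that precede $a$ in $\pi$ and follow it in $\sigma$. The $V'_a$ are independent and satisfy the same tail bound. Moreover, $\sigma(a)-\pi(a)=V_a-V'_a$.

**(M2)** Divide the positions into consecutive blocks and condition on the set of items in each block. This fixes all inversions between blocks. So the orders within the blocks are independent Mallows rankings with dispersion $\phi$, centered at the restrictions of $\pi$.

**(M3)** Placing $a$ first creates $\pi(a)-1$ inversions involving $a$. So $a$ is first with probability $\phi^{\pi(a)-1}/[n]_\phi$.
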